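# Only Seven Chains Through the Matrix Sign Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of Muon are chained linear minimization oracles (LMOs): compositions of row normalization, column normalization, the entrywise sign and the matrix sign. A few such chains are known to converge, and a few families are known to diverge. We decide every chain, of every length. On all sufficiently large shapes, exactly seven chains containing the matrix sign converge on every smooth objective, and each of the others diverges on one of twelve fixed convex quadratics. The divergent chains include both two-sided forms of Muon+ and every alternation of row normalization and the matrix sign with at least two rounds. We also classify chains on full-rank gradients in square and sufficiently tall shapes, and show that the list of seven is unchanged for chains with one five-step Newton–Schulz call. Finally, we determine the best approximate-LMO factor of all seven chains up to a constant.

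## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix $W\in\mathbb R^{m\times n}$ along the matrix sign of its momentum. For a compact singular value decomposition $M=U\Sigma V^\top$, this is $\mathrm{msign}(M)=UV^\top$. Up to sign, it is the LMO of the spectral-norm ball, which gives Muon a convergence guarantee (Pethick et al., 2025). Row normalization $\mathrm{RN}$, column normalization $\mathrm{CN}$ and the entrywise sign $\mathrm{Sgn}$ are the LMOs of three other norm balls.

Kim, Ozkara and Park (2026) observed that many successors of Muon, once their second-moment averages are switched off, take the form

$$
M_t=\beta M_{t-1}+(1-\beta)\nabla f(W_t),\qquad W_{t+1}=W_t-\eta_tN(M_t),\tag{1}
$$

where $M_{-1}=0$ and $N$ is a composition, or *chain*, of these four maps. They proved convergence when one row or column normalization is placed next to $\mathrm{msign}$. They proved divergence for several other chains, including all mixtures of $\mathrm{msign}$ and $\mathrm{Sgn}$.

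Their results leave exponentially many chains of each length undecided, including some used in practice. Failure of a short chain does not settle its extensions, because later normalizations might restore descent. We show that the convergence guarantee extends to exactly two more chains containing $\mathrm{msign}$. Specifically,

- **A complete classification.** Seven chains containing $\mathrm{msign}$ always descend. Twelve fixed gradients defeat all the others, with a margin independent of length and dimension (Theorem 1).
- **Robust counterexamples.** We identify the chains that fail on open sets of full-rank gradients (Theorem 2). For chains with one spectral step, the classification also holds with Muon's Newton–Schulz polynomial (Theorem 3).
- **Sharp approximation factors.** The best approximate-LMO factor of $\mathrm{RN}\circ\mathrm{msign}$ has order $(m\min\{m,n\})^{-1/4}$, which closes a gap left by Kim et al. Only single LMOs have dimension-free factors (Theorem 4).

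Section 2 gives the classification, Section 3 studies its robustness, and Section 4 computes the factors. Section 5 concludes. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

**Table 1: Convergence of stateless chains on all smooth objectives.** A dash means that we know of no earlier result.

| Method | Chain | Earlier | Here |
|---|---|---|---|
| NorMuon, one-sided Muon+ | $\mathrm{RN}\circ\mathrm{msign}$ | ✓ | ✓, sharp order of factor |
| MuonEq | $\mathrm{msign}\circ\mathrm{RN}$ | ✓ | ✓, exact factor |
| Rows before and after | $\mathrm{RN}\circ\mathrm{msign}\circ\mathrm{RN}$ | – | ✓, exact factor |
| Two-sided Muon+ | $\mathrm{CN}\circ\mathrm{RN}\circ\mathrm{msign}$, $\mathrm{RN}\circ\mathrm{CN}\circ\mathrm{msign}$ | – | ✗ |
| Sink–NS–Sink | $(\mathrm{CN}\circ\mathrm{RN})^{\circ j}\circ\mathrm{msign}\circ(\mathrm{CN}\circ\mathrm{RN})^{\circ j}$ | – | ✗ for all $j\ge1$ |
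| Aurora | $(\mathrm{msign}\circ\mathrm{RN})^{\circ j}$ | ✗ for $j=2$ | ✗ for all $j\ge2$ |

## 2 Classifying chained LMOs

The maps $\mathrm{RN}$ and $\mathrm{CN}$ scale nonzero rows and columns to unit Euclidean length. Zero rows, columns and entries stay zero. All four maps are idempotent, so we assume that no map in a chain is immediately repeated. A chain is *spectral* if it contains $\mathrm{msign}$. It *ascends at* $G$ if $\langle G,N(G)\rangle<0$.

### 2.1 The seven chains

Let $\mathcal S_7$ consist of

$$
\begin{gathered}
\mathrm{msign},\\
\mathrm{msign}\circ\mathrm{RN},\qquad \mathrm{RN}\circ\mathrm{msign},\qquad \mathrm{RN}\circ\mathrm{msign}\circ\mathrm{RN},\\
\mathrm{msign}\circ\mathrm{CN},\qquad \mathrm{CN}\circ\mathrm{msign},\qquad \mathrm{CN}\circ\mathrm{msign}\circ\mathrm{CN}.
\end{gathered}
$$

**Theorem 1 (Classification).** *Let $m,n\ge4096$.*

*(i) If $N$ is non-spectral or belongs to $\mathcal S_7$, there is $c=c(N,m,n)>0$ such that $\langle G,N(G)\rangle\ge c\|G\|_F$ for every $G$.*

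*(ii) There are an absolute constant $\delta>0$ and twelve nonzero $m\times n$ matrices such that every other chain satisfies*

$$
\langle G,N(G)\rangle\le-\delta\,\|G\|_F\,\|N(G)\|_F
$$

*for at least one matrix $G$ among the twelve.*

To handle all lengths at once, we choose $G$ so that an initial part of the chain sends it into a *trap*. This is a set that the remaining maps cannot leave and whose members all have negative inner product with $G$.

For chains that use $\mathrm{Sgn}$, or normalize both axes before the first $\mathrm{msign}$, the trap is one Hadamard matrix. For most other chains it lies in a three-parameter family of two-column matrices with explicit dynamics. For alternations of $\mathrm{RN}$ and $\mathrm{msign}$ that start with $\mathrm{RN}$, we exhibit two rows whose cone can only shrink.

### 2.2 Consequences for convergence

Let $f$ be $L$-smooth and bounded below. Every entry of $N(G)$ lies in $[-1,1]$. In case (i), iteration (1) with $\beta=0$ therefore satisfies

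$$
f(W_{t+1})\le f(W_t)-c\eta_t\|\nabla f(W_t)\|_F+Lmn\,\eta_t^2/2 .
$$

Taking $\eta_t=T^{-1/2}$ makes the average gradient norm over $T$ steps $O(T^{-1/2})$.

In case (ii), take $f(W)=\frac12\langle G,W\rangle^2$ and $\langle G,W_0\rangle>0$, as in Kim et al. (2026, Proposition 1). By induction, every gradient and momentum is a positive multiple of $G$, and

$$
\langle G,W_t\rangle=\langle G,W_0\rangle+|\langle G,N(G)\rangle|\sum_{j<t}\eta_j .
$$

Thus $f(W_t)\to\infty$ for every $\beta\in[0,1)$ and all nonnegative step sizes with $\sum_t\eta_t=\infty$.

**Infinite chains.** Because $\delta$ is uniform, any pointwise limit of chains from case (ii) also ascends at one of the twelve matrices.

**Normalizing across layers.** TensorChain (Kim et al., 2026) adds a fifth map, which normalizes a stack of $g$ matrices along the layer axis. On identical slices this map equals $\mathrm{Sgn}/\sqrt g$. By Theorem 1, every spectral chain that uses it ascends somewhere, so the enlarged design space has the same seven survivors.

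## 3 Robustness of the counterexamples

### 3.1 Full-rank gradients

The matrices in Theorem 1 are padded with zeros. On full-rank inputs, some normalizations after $\mathrm{msign}$ have no effect. The next theorem shows that this redundancy is the only way for a further chain to become safe.

**Theorem 2 (Full-rank classification).** *Let $m,n\ge48$ be multiples of $16$, with $m=n$ or $m\ge n+4096$. Every spectral chain satisfies exactly one of the following.*

*(i) On all full-rank matrices it agrees with one of $\mathrm{msign}$, $\mathrm{msign}\circ\mathrm{RN}$, $\mathrm{msign}\circ\mathrm{CN}$ or, when $m>n$, one of $\mathrm{RN}\circ\mathrm{msign}$, $\mathrm{RN}\circ\mathrm{msign}\circ\mathrm{RN}$.*

*(ii) It ascends at a full-rank matrix at which it is continuous.*

Examples of such shapes are $2048\times2048$ and $6144\times2048$. Wide shapes follow by transposition. Continuity yields divergence that tolerates strong convexity, perturbed initialization and arbitrary momentum schedules.

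**Proposition 1.** *Suppose a chain $N$ ascends at a point where it is continuous. Then there are a strongly convex quadratic $f$ and a nonempty open cone of initial points with the following property. If $W_{t+1}=W_t-\eta_tN(M_t)$, where $M_t$ is any nontrivial nonnegative combination of $\nabla f(W_0),\dots,\nabla f(W_t)$, then $f(W_t)\to\infty$ whenever $\eta_t\ge0$ and $\sum_t\eta_t=\infty$.*

### 3.2 Replacing the matrix sign with Newton–Schulz

The standard implementation of Muon (Jordan et al., 2024) approximates the matrix sign of $X=U\Sigma V^\top$ by

$$
\mathrm{NS}(X)=U\,p(\Sigma/\|X\|_F)\,V^\top,\qquad p=\phi^{\circ5},\qquad \phi(x)=3.4445x-4.7750x^3+2.0315x^5 .
$$

We use exact arithmetic and set $\mathrm{NS}(0)=0$.

**Theorem 3.** *Let $m,n\ge4096$, and let $N$ contain $\mathrm{msign}$ exactly once. After $\mathrm{msign}$ is replaced by $\mathrm{NS}$, the resulting map ascends at some matrix if and only if $N\notin\mathcal S_7$.*

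This covers two-sided Muon+, Sink–NS–Sink, and the stateless chains of Muon² and AdaMuon. Through identical slices it also covers TensorChain. The proof uses the oscillation of $p$, which makes $\mathrm{NS}$ exactly proportional to $\mathrm{msign}$ on suitably conditioned rank-two matrices.

## 4 Sharp approximation factors

Kim et al. call $-N$ a $\nu$-approximate LMO of a compact symmetric set $\mathcal K$ if $N(G)\in\mathcal K$ and $\langle G,N(G)\rangle\ge\nu\max_{X\in\mathcal K}\langle G,X\rangle$ for all $G$. Their convergence bounds lose a factor $1/\nu$. The best choice of $\mathcal K$ is the closure of the image of $N$, so the best factor is

$$
\nu(N)=\inf_{G\ne0}\frac{\langle G,N(G)\rangle}{h_N(G)},\qquad h_N(G)=\sup_X\langle G,N(X)\rangle .
$$

Each of the four single maps has $\nu=1$.

**Theorem 4.** *Let $r=\min\{m,n\}\ge2$.*

*(i) $\nu(\mathrm{msign}\circ\mathrm{RN})=\nu(\mathrm{RN}\circ\mathrm{msign}\circ\mathrm{RN})=m^{-1/2}$.*

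*(ii) $(mr)^{-1/4}\le\nu(\mathrm{RN}\circ\mathrm{msign})\le\min\{r^{-1/2},\,4(mr)^{-1/4}\}$.*

*(iii) A non-spectral chain that differs, as a map, from $\mathrm{RN}$, $\mathrm{CN}$ and $\mathrm{Sgn}$ has $0<\nu\le r^{-1/2}$.*

*The statements for $\mathrm{CN}$ follow by exchanging $m$ and $n$.*

For $\mathrm{RN}\circ\mathrm{msign}$, Kim et al. proved $\nu\ge m^{-1/2}$, and $\nu\le3(m-1)^{-1/4}$ for $n=2$ and odd $m$. Part (ii) gives the correct order in every shape. On $n\times n$ matrices with $n\ge4096$, Theorems 1 and 4 leave three possibilities for a spectral chain: $\nu=1$ for Muon, $\nu=n^{-1/2}$ for the other six members of $\mathcal S_7$, and $\nu<0$ for all the rest.

## 5 Conclusion

On large matrices, a convergence guarantee over all smooth objectives is available for exactly seven spectral chains. Any positive theory for the others must use further structure of the loss.

These are worst-case results about stateless chains, and they do not contradict the reported gains in pretraining. We have not optimized the threshold $4096$ or the constant $\delta$. Small shapes, and chains with several inexact Newton–Schulz calls, remain unclassified.

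### AI use statement

This paper was written by an AI system. Its proofs and numerical evaluations have not been machine-verified.

## A Appendix: Related work

### A.1 Muon variants as chains

The chain formalism is due to Kim et al. (2026). Following Bernstein and Newhouse (2024), they remove the optimizer state to obtain chains from NorMuon (Li et al., 2025), Muon² (Liu et al., 2026), AdaMuon (Si et al., 2025) and Aurora (Dewulf et al., 2026). Sink–NS–Sink is one of their ablations.

Their table marks Muon+ as convergent, and their proof covers its one-sided forms. Theorem 1 shows that the guarantee cannot extend to the two-sided forms, which perform best in the ablation of R. Zhang et al. (2026).

Scetbon et al. (2025) proposed alternating several gradient normalizations. The alternation of $\mathrm{RN}$ and $\mathrm{msign}$ is the classical frame-scaling iteration (Tyler, 1987; Kwok et al., 2017).

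### A.2 Guarantees and counterexamples

Chang et al. (2026) proved convergence of $\mathrm{msign}\circ\mathrm{RN}$. Zhang and Lin (2026) showed that NorMuon needs a factor of order $m$ more iterations than Muon in operator-norm geometry. Theorem 4 measures a different quantity, since it lets each chain use its best geometry.

Smirnova and Kravatskiy (2026) found ascent examples for the three placements of $\mathrm{Sgn}$ around one $\mathrm{msign}$. Kim et al. treated all mixtures of those two maps, idealized TensorChain, $\mathrm{msign}$ after complete equilibration, and two rounds of Aurora.

We borrow two devices from Kim et al. The first is to amplify a negative contribution through an invariance of the first map. The second is to follow a low-dimensional family of matrices through a chain. The starting configuration and two-round calculation in Lemma B.7 are also theirs, while Lemma B.6 supplies the extension to all later rounds.

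## B Appendix: Proofs in Section 2

**Conventions.** We write a chain as a word in $\mathsf R=\mathrm{RN}$, $\mathsf C=\mathrm{CN}$, $\mathsf S=\mathrm{Sgn}$ and $\mathsf P=\mathrm{msign}$, **in order of application**. Thus $\mathsf{PRC}=\mathrm{CN}\circ\mathrm{RN}\circ\mathrm{msign}$. The word $w^\top$ exchanges $\mathsf R$ and $\mathsf C$, so that $w^\top(G^\top)=w(G)^\top$. The symbol $\propto$ means equality up to a positive factor, and $J$ denotes an all-ones matrix. We use four elementary facts.

**(F1)** Each letter ignores positive scalar factors, acts blockwise on block-diagonal matrices, commutes with zero padding, and is multiplicative on Kronecker products.

**(F2)** If $Y^\top Y\propto I$ and $K\succ0$, then $\mathsf C(Y)\propto Y$ and $\mathsf P(YK)\propto Y$. If $E^\top E=I$, then $\mathsf P(EX)=E\,\mathsf P(X)$.

**(F3)** For $ad>bc$, and for a $2\times2$ matrix $M\succ0$,

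$$
\mathsf P\begin{pmatrix}a&b\\c&d\end{pmatrix}\propto\begin{pmatrix}a+d&b-c\\c-b&a+d\end{pmatrix},
\qquad M^{-1/2}\propto\operatorname{adj}M+\sqrt{\det M}\,I .
$$

**(F4)** Let $A$ be square with entries $\pm1$, and let $D$ be positive diagonal. Every $\mathsf P$-free word containing $\mathsf S$, or both $\mathsf R$ and $\mathsf C$, sends $DAD$ to a positive multiple of $A$. Indeed, $\mathsf R$ removes the left diagonal factor, $\mathsf C$ removes the right one, and $\mathsf S$ removes both.

### B.1 Reduction to six types

Write a spectral word as $w=u\mathsf Pv$, where $u$ contains no $\mathsf P$. In types 3–6 we also require that $w$ contains no $\mathsf S$ and that $v$ contains an $\mathsf R$.

| Type | Condition |
|---|---|
| 1 | $u$ contains $\mathsf S$, or both $\mathsf R$ and $\mathsf C$ |
| 2 | $u\in\{\emptyset,\mathsf R,\mathsf C\}$ and $v$ contains $\mathsf S$ |
| 3 | $u=\emptyset$ and the first $\mathsf R$ in $v$ is not the last letter of $w$ |
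| 4 | $u=\mathsf C$ |
| 5 | $u=\mathsf R$ and $v$ contains the consecutive letters $\mathsf{RC}$ |
| 6 | $u=\mathsf R$, $v$ does not contain $\mathsf{RC}$, and the first $\mathsf R$ in $v$ is not the last letter of $w$ |

**Lemma B.1.** *If a spectral word $w$ is not in $\mathcal S_7$, then $w$ or $w^\top$ has one of these types.*

*Proof.* Suppose neither has a type. Excluding types 1 and 2 shows that $w$ has no $\mathsf S$ and that $u\in\{\emptyset,\mathsf R,\mathsf C\}$. Excluding types 3–6 for both words shows that any $\mathsf R$ or $\mathsf C$ in $v$ is the last letter. Since $v$ cannot start with $\mathsf P$, we get $v\in\{\emptyset,\mathsf R,\mathsf C\}$. Of these nine words, type 4 removes $\mathsf{CPR}$ and its transpose $\mathsf{RPC}$. The other seven form $\mathcal S_7$. ∎

We say that $G\neq0$ *defeats* a set of words if the cosine between $G$ and $w(G)$ is at most a fixed negative constant for all $w$ in the set.

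### B.2 A Hadamard trap

Let $H=(J_4-2I_4)\otimes(J_4-2I_4)$. This is a symmetric $16\times16$ matrix with entries $\pm1$ and unit diagonal. It satisfies $H^2=16I$ and $H\mathbf 1=4\cdot\mathbf 1$. All four letters fix it up to scale.

**Lemma B.2.** *Let $D=\operatorname{diag}(400,1,\dots,1)$. Then $G_1=D(H-2I)D$ defeats type 1, and $G_2=H-5J$ defeats type 2.*

*Proof.* The matrix $H-2I$ has entries $\pm1$. By (F4), a type 1 prefix $u$ sends $G_1$ to a multiple of it. Its eigenvalues are $2$ and $-6$ on the eigenspaces where $H$ equals $4$ and $-4$. Hence $\mathsf P(H-2I)=H/4$ and $w(G_1)\propto H$. The entries of $H-2I$ and $H$ agree off the diagonal and are opposite on it, so

$$
\langle G_1,H\rangle=(\operatorname{tr}D)^2-2\operatorname{tr}D^2=415^2-2\cdot160015<0 .
$$

All rows and columns of $G_2$ have equal length, so a type 2 prefix only rescales it. This matrix agrees with $H$ on $\mathbf 1^\perp$ and has eigenvalue $-76$ on $\mathbf 1$. Therefore $\mathsf P(G_2)=H/4-J/8$. This orthogonal matrix is fixed by $\mathsf R,\mathsf C,\mathsf P$ and has sign pattern $H$. The first $\mathsf S$ thus produces $H$, and $w(G_2)\propto H$. Finally, $\langle G_2,H\rangle=256-5\cdot64<0$. ∎

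### B.3 Two-column traps

Fix $k=45^2=2025$. Let $E\in\mathbb R^{(k+1)\times2}$ have $k$ rows $(1/45,0)$ followed by the row $(0,1)$, so that $E^\top E=I$. Define

$$
X(s,\rho,\tau)=E\begin{pmatrix}\rho&\rho s\tau\\-s&\tau\end{pmatrix},\qquad
\psi_s(x)=\sqrt{\frac{x^2+s^2}{1+s^2x^2}},
$$

$$
\Omega=\{(s,\rho,\tau):\ \tfrac13\le s\le1,\ \ 1\le\rho\le135,\ \ 1\le\tau\le1/s\}.
$$

For $0<s\le1$, the function $\psi_s$ is nondecreasing on $[1,\infty)$, with $\psi_s(1)=1$ and $\psi_s\le1/s$. Also

$$
\psi_{1/3}(45)=\sqrt{18226/2034}>2.99.\tag{2}
$$

**Lemma B.3.** *Up to scale, the letters act on $X(s,\rho,\tau)$ by*

$$
\mathsf R:\ \rho\leftarrow45\,\psi_s(\tau),\qquad
\mathsf C:\ \tau\leftarrow\psi_s(\rho),\qquad
\mathsf P:\ (s,\rho,\tau)\leftarrow\Big(s\,\frac{\rho\tau+1}{\rho+\tau},\,1,\,1\Big).
$$

*They preserve $\Omega$ and never decrease $s$ there.*

*Proof.* The squared row lengths are $\rho^2(1+s^2\tau^2)/k$ and $s^2+\tau^2$. The squared column lengths are $\rho^2+s^2$ and $\tau^2(1+s^2\rho^2)$. Equating each pair gives the first two rules. The third follows from (F2) and (F3). The last claim follows from the bounds on $\psi_s$ and from $1\le(\rho\tau+1)/(\rho+\tau)\le\tau$ for $\rho,\tau\ge1$. ∎

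Put $X_0=X(\frac13,1,1)$, so that $X_0^\top X_0\propto I$. The next two lemmas hold for any fixed $\lambda\in(0,1/500]$. We use this freedom for Theorem 3.

**Lemma B.4.** *There are $4052\times2$ matrices $G_3$ and $G_4$ that defeat types 3 and 4, respectively. In both cases, the input to the first $\mathsf P$ has singular value ratio $\sigma_2/\sigma_1=\lambda$.*

*Proof.* Let $Z=\operatorname{diag}(1,-1)$. For $X=X(\frac13,\rho,\tau)$ and $\varepsilon>0$, set

$$
\widehat X=\begin{pmatrix}X\\XZ\end{pmatrix},\qquad Y_\varepsilon=\begin{pmatrix}X_0\\ \varepsilon X_0Z\end{pmatrix}.
$$

The columns of $\widehat X$ are orthogonal, so $\mathsf P$ and $\mathsf C$ agree on it. Both act by $\tau\leftarrow\psi_{1/3}(\rho)$, while $\mathsf R$ acts by $\rho\leftarrow45\psi_{1/3}(\tau)$.

Since $Y_\varepsilon^\top Y_\varepsilon\propto I$, the letters $\mathsf P$ and $\mathsf C$ fix $Y_\varepsilon$ up to scale. The first $\mathsf R$ sends it to $\widehat X$ with $(\rho,\tau)=(45,1)$, whatever the value of $\varepsilon$. From then on, $\rho\in[45,135]$ and $\tau\in[1,3]$. By (2), $\tau\ge2.99$ after the next letter and at every later stage.

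With $a=(-2,3)^\top$, $a'=(3,2)^\top$, $z=(-1,1)^\top$ and $z'=(1,1)^\top$, define

$$
G_3=Y_\varepsilon\big(aa^\top+\lambda a'a'^\top\big),\qquad
G_4=Y_\varepsilon\big(zz^\top+\lambda z'z'^\top\big)\operatorname{diag}(\varepsilon,1).
$$

By (F2), $\mathsf P(G_3)\propto Y_\varepsilon$. A type 3 word therefore outputs a multiple of some $\widehat X$ with $\tau\ge2.99$. As $\varepsilon\to0$,

$$
\begin{aligned}
\langle G_3,\widehat X\rangle&\to\langle X_0a,Xa\rangle+\lambda\langle X_0a',Xa'\rangle\\
&=-\rho(\tau-2)+11\tau+\tfrac{22}9+\lambda\Big[\tfrac{11}3\rho\big(3+\tfrac{2\tau}3\big)+2\tau-1\Big]\\
&\le-0.99\rho+35.5+\lambda(19\rho+5)<-7 .
\end{aligned}
$$

The columns of $zz^\top+\lambda z'z'^\top$ have equal length. Hence $\mathsf C(G_4)\propto Y_\varepsilon(zz^\top+\lambda z'z'^\top)$, and the following $\mathsf P$ gives a multiple of $Y_\varepsilon$. A type 4 word therefore outputs a multiple of some $\widehat X$. As $\varepsilon\to0$,

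$$
\langle G_4,\widehat X\rangle\to\langle X_0(z+\lambda z'),Xe_2\rangle
=\tau\Big[-\frac{2-4\lambda}9\rho+\frac{4+2\lambda}3\Big]<-8 .
$$

Both limits are uniform over the compact range of $(\rho,\tau)$, so one small $\varepsilon$ works for all words. The singular value ratio is $\lambda$ because $a,a'$ and $z,z'$ are orthogonal pairs of equal length. ∎

**Lemma B.5.** *There are $2026\times2$ matrices $G_5^+$ and $G_5^-$ that together defeat type 5. For each, the input to the first $\mathsf P$ has singular value ratio $\lambda$.*

*Proof.* Let $\xi=(3,1)^\top/\sqrt{10}$ and $\zeta=(-1,3)^\top/\sqrt{10}$ be the two row directions of $X_0$. For $\theta\in(1/45,1/8]$, put $h=\sqrt{k(1+\theta^2)-1}>45$ and

$$
K_\pm=h\,\xi\xi^\top\pm(\xi\zeta^\top+\zeta\xi^\top)+\theta\,\zeta\zeta^\top .
$$

These matrices are positive definite because $h\theta>1$. Their common eigenvalue ratio tends to $0$ as $\theta\downarrow1/45$. At $\theta=1/8$ it is at least $\det K_\pm/(\operatorname{tr}K_\pm)^2>4.6/46^2>1/500$. Choose $\theta$ so that the ratio equals $\lambda$.

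Up to a common factor, the rows of $X_0K_\pm$ are $k$ copies of $(h\xi\pm\zeta)/45$ followed by $\pm\xi+\theta\zeta$. They have equal length by the choice of $h$. Set

$$
G_5^\pm=\operatorname{diag}(\varepsilon,\dots,\varepsilon,1)\,X_0K_\pm .
$$

Then $\mathsf R(G_5^\pm)\propto X_0K_\pm$, and the first $\mathsf P$ gives a multiple of $X_0$.

Now follow $v$ using Lemma B.3. Before its first $\mathsf{RC}$, every $\mathsf C$ follows a $\mathsf P$ and has no effect, so the state is $(\frac13,1,1)$ or $(\frac13,45,1)$. After that $\mathsf{RC}$ and until the next $\mathsf P$, we have $s=\frac13$, $\rho\ge45$ and $\tau\ge2.99$. Let $\sigma=s/\tau\le1$ in the final state.

- If no further $\mathsf P$ occurs, then $\sigma<1/8$.
- Otherwise, that $\mathsf P$ gives $s\ge\frac13\cdot\frac{45\cdot2.99+1}{45+2.99}>0.9$, since $(\rho\tau+1)/(\rho+\tau)$ is nondecreasing in both $\rho,\tau\ge1$. Afterwards $s$ does not decrease and $\tau\le1/s$, so $\sigma\ge s^2>0.81$.

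The last row of the final matrix $X(s,\rho,\tau)$ is $(-s,\tau)$, and

$$
\langle\pm\xi+\theta\zeta,(-s,\tau)\rangle=\frac{\tau}{\sqrt{10}}\big[\pm(1-3\sigma)+\theta(3+\sigma)\big].
$$

We have $\theta(3+\sigma)\le1/2$. The bracket is therefore at most $-1/8$, using the lower sign in the first case and the upper sign in the second. The other rows contribute $O(\varepsilon)$ uniformly on the compact set $\Omega$. One small $\varepsilon$ again suffices. ∎

### B.4 A shrinking cone

Call $Y\in\mathbb R^{(k+2)\times2}$ *narrow* if $Y^\top Y=I$ and its rows are $k$ copies of $b$, then $x$, then $y$, where

- $0<\|b\|<\min\{\|x\|,\|y\|\}$, and
- the counterclockwise angle from $y$ to $x$ lies in $(0,\pi/12)$.

Write $\operatorname{cone}(Y)$ for the set of nonnegative combinations of $x$ and $y$.

**Lemma B.6.** *If $Y$ is narrow, then $Y'=\mathsf P(\mathsf R(Y))$ is narrow and $\operatorname{cone}(Y')\subseteq\operatorname{cone}(Y)$. The last two rows of $Y'$ have squared length at least $1/8$.*

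*Proof.* Let hats denote unit vectors, and put $M=k\hat b\hat b^\top+\hat x\hat x^\top+\hat y\hat y^\top\succ0$. The rows of $Y'$ are $b'=M^{-1/2}\hat b$, $x'=M^{-1/2}\hat x$ and $y'=M^{-1/2}\hat y$. Substituting $kbb^\top=I-xx^\top-yy^\top$ gives

$$
\|b\|^2M=I-B,\qquad B=\Big(1-\frac{\|b\|^2}{\|x\|^2}\Big)xx^\top+\Big(1-\frac{\|b\|^2}{\|y\|^2}\Big)yy^\top .
$$

Thus $0\preceq B\prec I$. Since $\langle x,y\rangle>0$, the matrix $B$ maps $\operatorname{cone}(Y)$ into itself. The power series of $(I-B)^{-1/2}$ has positive coefficients, so $M^{-1/2}$ does too. It also has positive determinant, so the counterclockwise angle from $y'$ to $x'$ stays in $(0,\pi/12)$.

Let $z$ be a unit vector orthogonal to $b$. Then $\langle x,z\rangle^2+\langle y,z\rangle^2=1$, and $\|x\|,\|y\|\le1$. So one of $\hat x,\hat y$ is within $\pi/4$ of the line $\mathbb Rz$, and both are within $\pi/3$ of it. Also $z^\top Mz\le2$. By Cauchy–Schwarz,

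$$
\|y'\|^2=\hat y^\top M^{-1}\hat y\ge\frac{\langle\hat y,z\rangle^2}{z^\top Mz}\ge\frac18,
$$

and likewise for $x'$. Finally, $Y'^\top Y'=I$ gives $0<\|b'\|^2\le1/k<1/8$. ∎

**Lemma B.7.** *There is a $2027\times2$ matrix $G_6$ that defeats type 6.*

*Proof.* In a type 6 word every $\mathsf C$ follows a $\mathsf P$. On inputs of full column rank these letters $\mathsf C$ have no effect. The word therefore acts as $(\mathsf{RP})^j$ or $(\mathsf{RP})^j\mathsf R$ with $j\ge2$.

Let $c=\sqrt{(k+2)/(5+1/k)}$, so that $405<c^2<406$. Let $V$ have $k$ rows $(1,c/k)$, followed by $(-1,2c)$ and $(1,c)$. Then $V^\top V=(k+2)I$, and $Y_*=V/\sqrt{k+2}$ is narrow. Apart from the origin, its cone lies in the open upper half-plane.

For $M=\mathsf R(V)^\top\mathsf R(V)$, we have $M_{22}<c^2/k+2<3$ and $\sqrt{\det M}<\sqrt{3(k+2)}<78$. Moreover,

$$
cM_{12}=\frac{c^2}{1+c^2/k^2}-\frac{2c^2}{1+4c^2}+\frac{c^2}{1+c^2}>400 .
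$$

By (F3), the first coordinate of the last row of $Y_*'=\mathsf P(\mathsf R(Y_*))$ has the sign of $M_{22}+\sqrt{\det M}-cM_{12}<0$. By Lemma B.6, the other generator of $\operatorname{cone}(Y_*')$ lies counterclockwise from this row, and both lie in the upper half-plane. So both generators have negative first coordinate.

Next let $A_\varepsilon=\mathsf R(V\operatorname{diag}(1,\varepsilon))=(I+O(\varepsilon^2))V\operatorname{diag}(1,\varepsilon)$. Then

$$
\frac{A_\varepsilon^\top A_\varepsilon}{k+2}=\begin{pmatrix}1+O(\varepsilon^2)&O(\varepsilon^3)\\O(\varepsilon^3)&\varepsilon^2+O(\varepsilon^4)\end{pmatrix}.
$$

By (F3), $\operatorname{diag}(1,\varepsilon)(A_\varepsilon^\top A_\varepsilon)^{-1/2}\propto I+O(\varepsilon)$. Hence $\mathsf P(A_\varepsilon)\to Y_*$, and by continuity the output $Y_2$ of $\mathsf{RPRP}$ on $A_\varepsilon$ tends to $Y_*'$. The last row $a_\varepsilon$ of $A_\varepsilon$ tends to $(1,0)$.

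We can therefore fix $\varepsilon,\gamma>0$ such that $Y_2$ is narrow, its last row has length at least $1/3$, and

$$
\langle a_\varepsilon,y\rangle\le-\gamma\|y\|\qquad\text{for all }y\in\operatorname{cone}(Y_2).
$$

By Lemma B.6, the output of every type 6 word on $A_\varepsilon$ has its last row in this cone, with length at least $1/3$. All its rows have length at most $1$.

Set $G_6=\operatorname{diag}(\varepsilon',\dots,\varepsilon',1)A_\varepsilon$. The initial $\mathsf R$ removes the diagonal factor, so

$$
\langle G_6,w(G_6)\rangle\le-\gamma/3+(k+1)\varepsilon'
$$

for every type 6 word. Take $\varepsilon'=\gamma/(6(k+1))$. ∎

**Proof of Theorem 1.** For (ii), fix $\lambda=1/500$. Take $G_1$, $G_2$, the five matrices $G_3,G_4,G_5^+,G_5^-,G_6$, and the transposes of those five. Pad all twelve with zeros to size $m\times n$. Padding preserves the cosines by (F1). Since $G_1$ and $G_2$ are symmetric, Lemmas B.1, B.2, B.4, B.5 and B.7 cover every spectral word outside $\mathcal S_7$. Let $\delta$ be the smallest of the finitely many margins.

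Part (i) follows, with $c=\nu(N)/\sqrt{mn}$, from Theorem 4 and inequality (3) in Appendix D. Their proofs do not use Theorem 1. ∎

## C Appendix: Proofs in Section 3

### C.1 Full-rank gradients

For $a\ge b\ge3$, let $\mathcal F$ be the family of $a\times b$ matrices

$$
\begin{pmatrix}yJ_b-xI_b\\ zJ\end{pmatrix},\qquad 0<y<x<by,\quad z>0,
$$

with the lower block absent when $a=b$.

**Lemma C.1.** *All four letters preserve $\mathcal F$. Its members have full column rank, no zero entries and a common sign pattern.*

*Proof.* The upper block has eigenvalues $-x$ and $by-x>0$. Its diagonal is negative, and all other entries are positive. This proves the second claim.

The letter $\mathsf R$ rescales each block, $\mathsf C$ rescales the whole matrix, and $\mathsf S$ gives $(x,y,z)=(2,1,1)$. Both $\mathbb R\mathbf 1$ and $\mathbf 1^\perp$ are right singular subspaces. Normalizing on each shows that $\mathsf P$ gives $x=1$, $y=(1+\omega)/b$ for some $\omega\in(0,1]$, and a positive constant lower block. These parameters are admissible because $b\ge3$. ∎

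**Proof of Theorem 2.** The alternatives are exclusive because the chains in (i) never ascend, by Theorem 4.

Suppose $w$ has type $i\in\{1,2\}$. Choose $F\in\mathcal F$ of size $(m/16)\times(n/16)$. By (F1) and Lemmas B.2 and C.1,

$$
\langle G_i\otimes F,\,w(G_i\otimes F)\rangle=\langle G_i,w(G_i)\rangle\,\langle F,w(F)\rangle<0 .
$$

Every intermediate matrix in Lemma B.2 is invertible and has no zero entries. So every intermediate Kronecker product has full rank and no zero entries. All four letters are continuous at such matrices, which gives (ii).

Otherwise $w=u\mathsf Pv$ has no $\mathsf S$, and $u\in\{\emptyset,\mathsf R,\mathsf C\}$. If $m=n$, the first $\mathsf P$ turns a full-rank input into an orthogonal matrix. The word $v$ fixes it, giving (i).

Now let $m\ge n+4096$. Suppose $w$ has one of types 3–6, and let $G$ be the corresponding $m_0\times2$ matrix at which it ascends. It has full column rank, no zero rows, and $m_0\le4052$. Choose an $(m-m_0)\times(n-2)$ matrix $F$ of full column rank with no zero rows. By (F1), $w$ ascends at $G\oplus\varepsilon F$ for small $\varepsilon>0$. The letters $\mathsf R,\mathsf C,\mathsf P$ preserve, and are continuous on, the open set of full-column-rank matrices without zero rows. This gives (ii).

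If $w$ has none of these types, then either $v$ contains no $\mathsf R$, or its only $\mathsf R$ is the last letter and $u\ne\mathsf C$. On full-rank inputs, every $\mathsf C$ and $\mathsf P$ in $v$ then has no effect. Thus $w$ agrees with $\mathsf P$, $\mathsf{RP}$, $\mathsf{CP}$, $\mathsf{PR}$ or $\mathsf{RPR}$. ∎

**Proof of Proposition 1.** Let $N$ ascend and be continuous at $G$, with $\|G\|_F=1$. By scale invariance, there are $\gamma,\delta'\in(0,1)$ such that $\langle G,N(Z)\rangle\le-\delta'$ on the open convex cone

$$
\mathcal C=\{Z:\langle G,Z\rangle>(1-\gamma)\|Z\|_F\}.
$$

Set $f(W)=\frac12\langle G,W\rangle^2+\frac\varepsilon2\|W\|_F^2$. For $Z\in\mathcal C$, we have $\nabla f(-N(Z))=aG-\varepsilon N(Z)$ with $a\ge\delta'$. Since $\|N(Z)\|_F\le\sqrt{mn}$, one small $\varepsilon>0$ puts this matrix in $\mathcal C$ for every $Z\in\mathcal C$.

Start in the open cone $\{W:\nabla f(W)\in\mathcal C\}$, which contains $G$. If all gradients up to time $t$ lie in $\mathcal C$, then so does $M_t$. By linearity of $\nabla f$, so does

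$$
\nabla f(W_{t+1})=\nabla f(W_t)+\eta_t\nabla f(-N(M_t)).
$$

Hence $\langle G,W_t\rangle\ge\langle G,W_0\rangle+\delta'\sum_{j<t}\eta_j\to\infty$. ∎

### C.2 Newton–Schulz

**Proof of Theorem 3.** The polynomial $\phi(x)/x$ is a quadratic in $x^2$ with negative discriminant, so $p(x)>0$ for $x>0$. Hence $A\,\mathrm{NS}(A)^\top\succeq0$ for every $A$.

For $\mathsf P,\mathsf{RP},\mathsf{PR},\mathsf{RPR}$, write the input as $DA$ and the output as $D'\,\mathrm{NS}(A)$, with $D,D'$ positive diagonal. Their inner product is $\sum_iD_{ii}D'_{ii}(A\,\mathrm{NS}(A)^\top)_{ii}\ge0$. Transposition covers the rest of $\mathcal S_7$.

Any other word with one $\mathsf P$ has one of types 1–5, up to transposition. We use the following values, obtained by applying $\phi$ five times and rounding to three decimals. Here $q=\sqrt{1+500^2}$.

| $x$ | $1/8$ | $3/8$ | $4/\sqrt{6016}$ | $76/\sqrt{6016}$ | $1/q$ | $500/q$ |
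|---|---|---|---|---|---|---|
| $p(x)$ | 0.688 | 1.047 | 0.773 | 0.723 | 0.860 | 0.696 |

*Type 1.* On $G_1$, the input to $\mathrm{NS}$ is a multiple of $H-2I$, whose Frobenius norm is $16$. Using the spectral projections $(I\pm H/4)/2$ gives

$$
\mathrm{NS}(H-2I)\propto H-\kappa I,\qquad \kappa=4\,\frac{p(3/8)-p(1/8)}{p(3/8)+p(1/8)}\in(0.8,0.9).
$$

The letters $\mathsf R,\mathsf C$ fix this matrix up to scale, and $\mathsf S$ sends it to $H$. We know that $\langle G_1,H\rangle<0$, and also

$$
\langle G_1,H-\kappa I\rangle=415^2-(2-\kappa)\,160015<0 .
$$

*Type 2.* The singular values of $G_2$ are $76$ on $\mathbf 1$ and $4$ on $\mathbf 1^\perp$, and $\|G_2\|_F^2=6016$. Hence

$$
\mathrm{NS}(G_2)\propto H-\frac{1+\mu}4J,\qquad \mu=\frac{p(76/\sqrt{6016})}{p(4/\sqrt{6016})}\in(0,1).
$$

Its sign pattern is $H$. So the output is again a multiple of $H$.

*Types 3–5.* The continuous function

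$$
\lambda\mapsto p\big(\lambda/\sqrt{1+\lambda^2}\big)-p\big(1/\sqrt{1+\lambda^2}\big)
$$

is negative at $0$ and positive at $1/500$. Let $\lambda$ be a zero between them. Then $\mathrm{NS}(X)\propto\mathsf P(X)$ for every rank-two matrix with singular value ratio $\lambda$. Use this $\lambda$ in Lemmas B.4 and B.5. Replacing the single $\mathsf P$ by $\mathrm{NS}$ changes no output direction, so those examples still ascend.

Finally, $\mathrm{NS}$ commutes with transposition and zero padding. ∎

## D Appendix: Proofs in Section 4

Every chain fixes the matrices $\pm e_ie_j^\top$, and its outputs have entries in $[-1,1]$. Therefore

$$
\max_{i,j}|G_{ij}|\le h_N(G)\le\sum_{i,j}|G_{ij}|.\tag{3}
$$

For the chains in parts (i) and (ii), output rows have length at most $1$. So $h_N(G)\le\sum_i\|G_i\|$, where $G_i$ now denotes row $i$. The examples below are padded with zeros as needed.

**Proof of Theorem 4(i).** Let $A=\mathsf R(G)$ and $Q=\mathsf P(A)$. Since $\|A\|_{\mathrm{op}}\le\sqrt m$,

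$$
AQ^\top=(AA^\top)^{1/2}\succeq AA^\top/\sqrt m .
$$

Thus $\langle A_i,Q_i\rangle\ge m^{-1/2}$ for every nonzero row, as in Kim et al. (2026, Proposition 3). Normalizing $Q_i$ can only increase this quantity, because $\|Q_i\|\le1$. Both chains therefore satisfy $\langle G,N(G)\rangle\ge m^{-1/2}\sum_i\|G_i\|$.

For the upper bound, let $G$ have $m-1$ rows $(\varepsilon,0)$ and last row $(\cos\varepsilon,\sin\varepsilon)$. By (F2) and (F3), the last output row of either chain is the unit vector along $(\cos\varepsilon,\sqrt{m-1}+\sin\varepsilon)$. As $\varepsilon\to0$, the inner product $\langle G,N(G)\rangle$ tends to $m^{-1/2}$, while $h_N(G)\ge\cos\varepsilon$. ∎

**Proof of Theorem 4(ii).** Take a compact singular value decomposition $G=\sum_j\sigma_ju_jv_j^\top$. Let $Q=\mathsf P(G)$ and $\ell_i=\|Q_i\|\le1$. Rows with $\ell_i=0$ vanish in $G$ and in every $u_j$, so we omit them. Set

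$$
a_j=\sum_i\frac{u_j(i)^2}{\ell_i}\ge1 .
$$

Since $GQ^\top=\sum_j\sigma_ju_ju_j^\top$, we have $\langle G,\mathsf R(Q)\rangle=\sum_j\sigma_ja_j$. Also $\sum_i\ell_i^2\le r$, so $\sum_i\ell_i\le\sqrt{mr}$. By Cauchy–Schwarz,

$$
\|u_j\|_1\le\Big(a_j\sum_i\ell_i\Big)^{1/2}\le(mr)^{1/4}a_j .
$$

The lower bound follows from

$$
h_N(G)\le\sum_i\|G_i\|\le\sum_j\sigma_j\|u_j\|_1\le(mr)^{1/4}\langle G,N(G)\rangle .
$$

For the upper bounds, choose $r$ disjoint sets of rows, of sizes $k_1,\dots,k_r\ge1$. Let the columns of $Q$ be their normalized indicator vectors. For $v\in\mathbb R^r$ with positive entries, put $G=Q(vv^\top+\varepsilon I)$. Then $\mathsf P(G)=Q$, and $N(G)$ is the matrix of unnormalized indicators. The matrix $\mathbf 1v^\top/\|v\|=N(\mathbf 1v^\top)$ lies in the image of $N$. Using it to bound $h_N(G)$ from below and letting $\varepsilon\to0$ gives

$$
\nu(N)\le\frac{\sum_j\sqrt{k_j}\,v_j^2}{\|v\|\sum_j\sqrt{k_j}\,v_j}.
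$$

Taking all $k_j=v_j=1$ gives $r^{-1/2}$.

Alternatively, take $k_1=1$ and $k_j=\lfloor(m-1)/(r-1)\rfloor$ for $j\ge2$. Then

$$
S:=\sum_{j\ge2}\sqrt{k_j}\ge\sqrt{(m-1)(r-1)/2}\ge\sqrt{mr/8}.
$$

For $v=(1,S^{-1/2},\dots,S^{-1/2})$, the numerator is $2$ and the denominator is at least $\sqrt S$. Hence $\nu(N)\le2\cdot8^{1/4}(mr)^{-1/4}\le4(mr)^{-1/4}$. ∎

**Proof of Theorem 4(iii).** Let $N$ be non-spectral of length $\ell$, and put $d=\max\{m,n\}$. Scale $G$ so that its largest entry has modulus $1$. Every letter preserves signs and keeps all entries in $[-1,1]$. Each letter therefore divides that entry by at most $\sqrt d$. So $\langle G,N(G)\rangle\ge d^{-\ell/2}$, and (3) gives $\nu(N)\ge d^{-\ell/2}/(mn)>0$.

If the last letter is $\mathsf S$, then $N=\mathrm{Sgn}$. Any other word of length at least two ends in $\mathsf R$ or $\mathsf C$ and satisfies the hypothesis of (F4). It sends $G=DJ_rD$, with $D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$, to $J_r/\sqrt r$. As $\varepsilon\to0$, the inner product $\langle G,N(G)\rangle$ tends to $r^{-1/2}$, while $h_N(G)\ge1$. ∎
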